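# Weight Sharing in Norm-Based Bounds for Convolutional ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Rademacher complexity of deep convolutional ReLU networks with shared filters, no biases and no pooling. We show that on every sample $X$ of size $m$ it is governed by one quantity $r(X)$. This is the largest norm of the output vector that a one-channel network with nonnegative unit filters produces from the pixel norms of the sample.

For the depth-$L$ binary-tree networks of Xu et al., with product of filter norms at most $\rho$, the complexity lies between $c\rho\, r(X)/m$ and $C\sqrt{L\log L}\,\rho\, r(X)/m$, and both ends are attained. Here $r(X)$ never exceeds the Frobenius norm of the sample, which appears in the earlier bound, and it can be smaller by the factor $2^{L/2}$.

We then allow any number of hidden channels and any overlap between patches of size at most $K$. The upper bound holds with a factor $(KL)^{3/2}$ times logarithms, and the lower bound loses the square root of the input patch dimension. Moreover, the Frobenius norm of the matrix at each filter position can be replaced by its spectral norm. Up to logarithms, the price is one factor of the largest stable rank $s$. For dense ReLU networks with unit spectral norms and inputs, this gives sample complexity $\tilde O(s^2L^3/\varepsilon^2)$ at every width.

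## 1 Introduction

A convolutional layer differs from a dense one in two ways: its filter is local, and the same filter is used at every position. Xu, Rangamani, Liao, Galanti and Poggio [1, Theorem 4] used the first property. For one-channel binary-tree networks of depth $L$ whose filter norms have product at most $\rho$, they obtained

$$
\mathcal R_X\le \frac{2^{L-1}\rho}{m}\,\|X\|_F,\qquad \|X\|_F^2=\sum_{n=1}^m|x_n|^2. \tag{1}
$$

They noted that the method of [4] lowers $2^{L-1}$ to $O(\sqrt L)$. What does the second property add?

It can add a factor exponential in the depth. If filters may vary with position, $\|X\|_F$ cannot in general be replaced by anything of smaller order (Section 4.2). With shared filters we replace it by a quantity $r(X)$ that is correct on every sample, up to polynomial factors.

With many channels, a second exponential loss appears. Each Frobenius norm in $\rho$ can exceed the corresponding spectral norm by the square root of the number of channels, and these ratios multiply across layers. Our proof replaces their product by the square of the largest one.

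**Contributions.** All results concern ReLU networks with shared filters, no biases and no pooling.

- We prove a lower bound in terms of $r(X)$ for every architecture and every sample (Theorem 1).
- For the class in (1), we replace $2^{L-1}\|X\|_F$ by $C\sqrt{L\log L}\,r(X)$. The factor $\sqrt{L\log L}$ is optimal (Theorem 2).
- Our main result extends the upper bound to unlimited channels, overlapping patches and spectral norms, with a factor polynomial in depth, patch size and stable rank (Theorem 3).
- We identify the cost of overlap, which was the subject of Conjecture 1 in [1] (Section 5).

## 2 Related Work

Bounds in terms of the product of Frobenius norms are due to Neyshabur, Tomioka and Srebro [3]. Their depth dependence was improved by Golowich, Rakhlin and Shamir [4] and by Sellke [5]. Galanti et al. [2] extended (1) to general sparse architectures. For convolutional networks, in the notation of Section 3, their bound is

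$$
\frac{\rho}{m}\Big(1+\sqrt{2L\log(2K)}\Big)\Big(\prod_l K_l\cdot\max_v\sum_n|x_n(v)|^2\Big)^{1/2}. \tag{2}
$$

It holds with or without weight sharing. Its last factor is always at least $r(X)$, by Lemma 1.

Weight sharing is used by Long and Sedghi [7], who count parameters, and by Ledent et al. [8], who adapt the spectral bounds of Bartlett, Foster and Telgarsky [6]. These bounds involve the number of parameters or $(2,1)$-norms, which can grow with the number of channels while the Frobenius norms stay fixed. Vardi, Shamir and Srebro [9] treat convolutional networks with one hidden layer. The upper bound in our Theorem 2 is a parameter count in the style of [7], with $r(X)$ as the Lipschitz constant. A logarithm of the same origin appears in bounds for the spectral norm of random tensors [15].

The closest work to Theorem 3 is that of Shamir [11], which is related to the compression approach of Daniely and Granot [10]. For dense networks with unit spectral norms and squared Frobenius norms at most $s$, Shamir proves the width-free sample complexity $\tilde O(s^2L/\varepsilon^4)$. We take from [11] the idea of compressing hidden layers by sampling their coordinates, as in approximate matrix multiplication [12]. We combine it with the multilevel Monte Carlo method of Heinrich [13] and Giles [14]. The multilevel step is what gives the exponent $2$ in place of $4$.

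## 3 Problem Setup

### 3.1 Assumptions

An architecture consists of finite sets of positions $P_0,\dots,P_L$, with $L\ge2$ and $|P_L|=1$. Each $v\in P_l$ with $l\ge1$ has an ordered patch $(v_1,\dots,v_{K_l})$ of positions in $P_{l-1}$. Patches may overlap. Put $K=\max_lK_l$. We discard positions with no path to the output, so $|P_0|\le K^L$.

An input assigns a pixel $x(v)\in\mathbb R^{c_0}$ to each $v\in P_0$. Layer $l$ has $c_l$ channels, with $c_L=1$. Its filter consists of matrices $W_{l,1},\dots,W_{l,K_l}\in\mathbb R^{c_l\times c_{l-1}}$, which we call *taps*. With $\sigma(t)=\max(t,0)$ applied coordinatewise, the network computes

$$
h_0=x,\qquad z_l(v)=\sum_{k}W_{l,k}\,h_{l-1}(v_k),\qquad h_l=\sigma(z_l),\qquad f_W(x)=z_L.
$$

For a sample $X=(x_1,\dots,x_m)$, write $f(X)=(f(x_n))_{n\le m}$. With independent uniform signs $\epsilon_n$, the Rademacher complexity is

$$
\mathcal R_X(\mathcal H)=\frac1m\,\mathbb E\sup_{f\in\mathcal H}|\langle\epsilon,f(X)\rangle|.
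$$

Throughout, $|\cdot|$ is the Euclidean norm. In bounds, $c$ and $C$ denote positive absolute constants.

### 3.2 Norms of the filters and of the sample

For $s\ge1$, let

$$
\|W\|_{(s)}=\max\Big\{\|W\|_{\rm op},\frac{\|W\|_F}{\sqrt s}\Big\},\qquad
\rho_s(W)=\prod_{l=1}^L\Big(\sum_k\|W_{l,k}\|_{(s)}^2\Big)^{1/2}.
$$

Then $\rho_1$ is the product of the filter Frobenius norms used in [1, 2], and $\rho_s\le\rho_1$. If every tap has stable rank $\|W\|_F^2/\|W\|_{\rm op}^2$ at most $s$, then $\rho_s$ involves only spectral norms. Let $\mathcal H_{s,\rho}$ be the class of all $f_W$ with $\rho_s(W)\le\rho$, with arbitrary numbers of hidden channels.

Given vectors $\theta_l\in\mathbb R_+^{K_l}$, define the *envelope* of an input by

$$
b_0(v)=|x(v)|,\qquad b_l(v)=\sum_k\theta_{l,k}\,b_{l-1}(v_k),\qquad B_\theta(x)=b_L.
$$

Thus $B_\theta(x)=\sum_{v\in P_0}w_\theta(v)|x(v)|$ for a nonnegative vector $w_\theta$.

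**Definition 1.** $\displaystyle r(X)=\max\big\{|B_\theta(X)|:\ \theta_l\ge0,\ |\theta_l|\le1\text{ for all }l\big\}$.

Let $N_v$ be the number of paths from the output to the pixel $v$.

**Lemma 1.**

(a) If $\|W_{l,k}\|_{\rm op}\le\theta_{l,k}$ for all $l,k$, then $|h_l(v)|\le|z_l(v)|\le b_l(v)$ for $l\ge1$.

(b) $|B_\theta(X)|\le r(X)\prod_l|\theta_l|$.

(c) $r(X)^2\le\sum_{n,v}N_v|x_n(v)|^2$. If every $N_v=1$, then $r(X)\le\|A\|_{\rm op}\le\|X\|_F$, where $A_{nv}=|x_n(v)|$.

*Proof.* Part (a) follows by induction from the triangle inequality. Part (b) holds because $B_\theta$ is linear in each $\theta_l$.

For (c), write $B_\theta(x)$ as a sum over paths. Each term is a product of entries of $\theta$ times the norm of the pixel where the path ends. The squares of these products sum to $\prod_l|\theta_l|^2\le1$, so Cauchy–Schwarz gives the first claim. If every $N_v=1$, then $B_\theta(X)=Aw_\theta$ with $|w_\theta|\le1$. ∎

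## 4 Generalization: Rademacher complexity under weight sharing

### 4.1 A lower bound on every sample

**Theorem 1.** For every architecture, sample and $s\ge1$,

$$
\mathcal R_X(\mathcal H_{s,\rho})\ \ge\ \frac{1}{2\sqrt{\pi K_1c_0}}\cdot\frac{\rho\, r(X)}{m}.
$$

The bound already holds for the networks with one channel in each hidden layer.

*Proof.* Take $\rho=1$, and let $\theta$ attain $r(X)$. Use the filters $\theta_2,\dots,\theta_L$ in layers $2,\dots,L$. In layer 1, use a uniformly random unit vector $u\in\mathbb R^D$, where $D=K_1c_0$. Call this network $f_u$. It belongs to $\mathcal H_{s,1}$ because each tap has rank at most one.

For $y\in\mathbb R^D$, we have $\mathbb E\,\sigma(\langle u,y\rangle)\ge|y|/\sqrt{2\pi D}$. Indeed, a standard Gaussian vector is $u$ times an independent radius of mean at most $\sqrt D$. If $y$ is the input pat.ch at $v\in P_1$, then $|y|\ge b_1(v)$ by Cauchy–Schwarz.

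The upper layers act linearly and monotonically on nonnegative inputs. Hence $\mathbb Ef_u(x)\ge B_\theta(x)/\sqrt{2\pi D}$ for every $x$. By Jensen's inequality, some $u$ satisfies $|f_u(X)|\ge r(X)/\sqrt{2\pi D}$. Khintchine's inequality $\mathbb E|\langle\epsilon,a\rangle|\ge|a|/\sqrt2$ [16] completes the proof. ∎

### 4.2 Binary trees

Let $\mathcal T_\rho$ be the class in (1). It has $2^L$ scalar pixels, one channel, disjoint patches of size two, and $\rho_1(W)\le\rho$.

**Theorem 2.** For every sample,

$$
\frac{1}{2\sqrt{2\pi}}\cdot\frac{\rho\,r(X)}m\ \le\ \mathcal R_X(\mathcal T_\rho)\ \le\ C\sqrt{L\log L}\;\frac{\rho\,r(X)}m.
$$

For every $L$, each bound is attained up to an absolute constant on some nonzero sample.

*Proof.* Take $\rho=1$ and write $r=r(X)$. The lower bound is Theorem 1.

By homogeneity, we may assume that every filter $W_l\in\mathbb R^2$ lies in the unit disc. Replacing $W_l$ by $W_l'$ changes $z_l(v)$ by at most $\sum_k|W_{l,k}-W'_{l,k}|\,|h_{l-1}(v_k)|$. The change in the output is therefore bounded by an envelope. That envelope uses the entrywise absolute value of $W_l-W_l'$ in layer $l$, and the absolute values of the other filters elsewhere. By Lemma 1(b),

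$$
|f_W(X)-f_{W'}(X)|\le r\sum_l|W_l-W_l'|.
$$

The output vectors have norm at most $r$. For $0<\varepsilon\le1$, they thus have an $\varepsilon r$-net of size at most $(3L/\varepsilon)^{2L}$. Dudley's entropy integral gives

$$
m\mathcal R_X\le Cr\int_0^1\sqrt{2L\log(3L/\varepsilon)}\,d\varepsilon\le Cr\sqrt{L\log L}.
$$

If all sample points equal $x$, then $m\mathcal R_X\le\sqrt m\,\max_\theta B_\theta(x)=r$. So the lower bound is attained.

For the upper bound, let $X$ consist of the $m=2^L$ standard basis vectors. Then $r=1$. The nonnegative filters $\theta_l=(\cos\varphi_l,\sin\varphi_l)$ give the output vector $\theta_L\otimes\cdots\otimes\theta_1$.

Restrict the angles to a grid in $[\pi/8,3\pi/8]$ with spacing $L^{-1/2}$ and $q\ge\pi\sqrt L/4$ points. A Hamming ball of radius $L/2$ contains at most $2^Lq^{L/2}$ angle sequences. A greedy choice therefore gives $Q\ge(\sqrt q/2)^L$ sequences, any two of which differ in at least $L/2$ places.

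Since $\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$, the corresponding unit output vectors have pairwise inner products at most $e^{-1/4}$. Their entries are at most $\cos(\pi/8)^L$.

We now use Sudakov minoration for signs [17]: if $Q$ vectors are $a$-separated in Euclidean norm and have entries bounded by $b$, their expected maximal inner product with $\epsilon$ is at least $c\min\{a\sqrt{\log Q},a^2/b\}$. This gives $m\mathcal R_X\ge c\sqrt{L\log L}$ for large $L$. Theorem 1 covers bounded $L$. ∎

**The gain comes from sharing.** On the last sample, $\|X\|_F=2^{L/2}$. Suppose each position may have its own unit filter. Then every nonnegative unit vector is an output vector: give each edge the ratio of that vector's norms on the child and parent subtrees. Choosing the normalized indicator of $\{n:\epsilon_n=1\}$ yields $m\mathcal R_X\ge2^{L/2}/2$. Sharing lowers this to order $\sqrt{L\log L}$.

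### 4.3 Any number of channels

With unlimited channels, parameters can no longer be counted directly. Put $\Lambda=\log(2sKLm)$.

**Theorem 3.** For every architecture, every sample and every $s\ge1$,

$$
\mathcal R_X(\mathcal H_{s,\rho})\ \le\ C\,s\,(KL)^{3/2}\Lambda^3\;\frac{\rho\,r(X)}m.
$$

The proof rests on a covering lemma. We approximate each layer at a sequence of accuracies. Many channels are sampled at low accuracy, where each is cheap to describe, and few at high accuracy. All channels of the next layer use the same sampled channels, so the description lengths of the layers add.

**Lemma 2.** Let $J$ be an integer with $0\le J\le\lceil\log_4m\rceil$. There is a set $\mathcal C_J\subset\mathbb R^m$ with

$$
\log|\mathcal C_J|\le Cs^2K^3L^3\Lambda^4\,4^J
$$

such that every $f(X)$ with $f\in\mathcal H_{s,1}$ is within distance $5\cdot2^{-J}r(X)$ of $\mathcal C_J$.

*Proof.* Write $r=r(X)$. Express the pixels in an orthonormal basis of the span of all pixels of the sample. This preserves $r$ and does not increase the norms of the taps. So we may assume $c_0\le mK^L$.

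Fix $f_W\in\mathcal H_{s,1}$. By homogeneity, assume $\sum_k\|W_{l,k}\|_{(s)}^2\le1$ for each $l$. Set

$$
\eta=\frac1{L\sqrt K},\qquad \theta_{l,k}=\|W_{l,k}\|_{(s)}+\eta,
$$

and let $b_l$ be the corresponding envelope. Since $|\theta_l|\le1+1/L$, Lemma 1 gives

$$
|h_l(v)|\le b_l(v),\qquad |B_\theta(X)|\le e\,r. \tag{3}
$$

**Step 1: sampling distributions and rounding.** Let $e_a$ be the basis vector of channel $a$. We have $\sum_k\|W_{l+1,k}\|_F^2/\theta_{l+1,k}^2\le Ks$. Hence, for $0\le l<L$, there is a probability vector $p_l$ on the channels of layer $l$ such that

$$
p_l(a)\ge\frac1{2Ks}\sum_k\frac{|W_{l+1,k}e_a|^2}{\theta_{l+1,k}^2}+\frac1{2c_l}. \tag{4}
$$

Put $p_L=1$, $q_0=p_0$, and $q_l=\sqrt{p_l}$ for $l\ge1$. Let $\delta=\eta2^{-J}/(10L)$.

Obtain $\widetilde W_{l,k}$ by rounding each entry $W_{l,k}(a,a')$ toward zero to an integer multiple of $\delta\sqrt{p_l(a)}\,q_{l-1}(a')$. Since $q_{l-1}^2\le p_{l-1}$,

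$$
\|\widetilde W_{l,k}-W_{l,k}\|_F\le\delta\le\frac{2^{-J}}{10L}\,\theta_{l,k}. \tag{5}
$$

For an array $d$ that assigns a vector $d(u)\in\mathbb R^{c_l}$ to each $u\in P_l$, and for $v\in P_{l+1}$, define

$$
Y_l(a;d,v)=\frac1{p_l(a)}\sum_k d(v_k)_a\,\widetilde W_{l+1,k}e_a .
$$

Rounding does not increase column norms. So for $a\sim p_l$, Cauchy–Schwarz in $k$ and (4) give

$$
\mathbb EY_l(a;d,v)=\sum_k\widetilde W_{l+1,k}d(v_k),\qquad
\mathbb E|Y_l(a;d,v)|^2\le2Ks\sum_k\theta_{l+1,k}^2|d(v_k)|^2. \tag{6}
$$

**Step 2: the multilevel approximation.** Let

$$
M=\lceil36KsL(J+1)\rceil,\qquad T_{ij}=M4^{j-i}\quad(0\le i\le j\le J).
$$

Draw independent channels $a_{l,i,t}\sim p_l$ for $0\le l<L$, $0\le i\le J$ and $1\le t\le T_{iJ}$. The same draws are used for all inputs and positions.

We define arrays $h_l^j$ of full width, one for each level $0\le j\le J$. Start from $h_0^j=h_0$. With $h_l^{-1}=0$ and $\Delta_l^i=h_l^i-h_l^{i-1}$, put

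$$
z_{l+1}^j(v)=\sum_{i=0}^j\frac1{T_{ij}}\sum_{t=1}^{T_{ij}}Y_l(a_{l,i,t};\Delta_l^i,v),\qquad h_{l+1}^j=\sigma(z_{l+1}^j). \tag{7}
$$

The arrays $h_l^j$ depend only on the draws in layers below $l$.

**Step 3: the error.** Write $\|Z\|_{L^2}=(\mathbb E|Z|^2)^{1/2}$. We claim that for every input, position and level,

$$
\|h_l^j(v)-h_l(v)\|_{L^2}\le2^{-j}\sqrt{l/L}\;b_l(v), \tag{8}
$$

and that for $l\ge1$ the same bound holds with $z$ in place of $h$.

The case $l=0$ is immediate. Assume (8) for some $l<L$. Together with (3), it gives

$$
\|h_l^j(v)\|_{L^2}\le2b_l(v),\qquad \|\Delta_l^i(v)\|_{L^2}\le3\cdot2^{-i}b_l(v).
$$

Condition on the draws in layers below $l$. By (6), the conditional mean of $z_{l+1}^j(v)$ telescopes to

$$
\bar z=\sum_k\widetilde W_{l+1,k}h_l^j(v_k).
$$

Its difference from the true value is

$$
\bar z-z_{l+1}(v)=\sum_kW_{l+1,k}(h_l^j-h_l)(v_k)+\sum_k(\widetilde W_{l+1,k}-W_{l+1,k})h_l^j(v_k).
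$$

We have $\|W_{l+1,k}\|_{\rm op}\le\theta_{l+1,k}$. Minkowski's inequality, (5) and (8) therefore yield

$$
\|\bar z-z_{l+1}(v)\|_{L^2}\le2^{-j}\Big(\sqrt{l/L}+\frac1{5L}\Big)b_{l+1}(v).
$$

The terms in (7) are conditionally independent. Also $\sum_k\theta_{l+1,k}^2b_l(v_k)^2\le b_{l+1}(v)^2$. So (6) gives

$$
\|z_{l+1}^j(v)-\bar z\|_{L^2}^2
\le\sum_{i=0}^j\frac{18Ks\,4^{-i}}{T_{ij}}\,b_{l+1}(v)^2
\le\frac{4^{-j}}{2L}\,b_{l+1}(v)^2 .
$$

The two errors are orthogonal in $L^2$, and

$$
\Big(\sqrt{l/L}+\frac1{5L}\Big)^2+\frac1{2L}\le\frac{l+1}L .
$$

This proves the claim for $z_{l+1}^j$. It follows for $h_{l+1}^j$ because $\sigma$ is 1-Lipschitz.

Let $\hat f=z_L^J$. Summing over the sample and using (3), we obtain

$$
\mathbb E|\hat f(X)-f_W(X)|^2\le e^2\,4^{-J}r^2. \tag{9}
$$

**Step 4: a short description of $\hat f$.** For $\alpha=(i,t)$, define scalar arrays

$$
y_{0,\alpha}(v)=\Delta_0^i(v)_{a_{0,\alpha}},\qquad
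y_{l,\alpha}(v)=\frac{\Delta_l^i(v)_{a_{l,\alpha}}}{\sqrt{p_l(a_{l,\alpha})}}\quad(1\le l<L).
$$

Each $y_{0,(0,t)}$ is one input channel, and $y_{0,(i,t)}=0$ for $i\ge1$. For $1\le l<L$, equation (7) and the homogeneity of $\sigma$ give

$$
y_{l,\alpha}=\sigma(u_{l,\alpha}^{\,i})-\sigma(u_{l,\alpha}^{\,i-1}),
$$

where $u_{l,\alpha}^{-1}=0$ and

$$
u_{l,\alpha}^{\,j}(v)=\sum_{i'=0}^j\frac1{T_{i'j}}\sum_{t'=1}^{T_{i'j}}\sum_k\gamma_{l,\alpha,(i',t'),k}\;y_{l-1,(i',t')}(v_k), \tag{10}
$$

$$
\gamma_{l,\alpha,\alpha',k}=\frac{\widetilde W_{l,k}(a_{l,\alpha},a_{l-1,\alpha'})}{\sqrt{p_l(a_{l,\alpha})}\;q_{l-1}(a_{l-1,\alpha'})}\ \in\ \delta\mathbb Z .
$$

The output $\hat f$ is given by (10) with $l=L$, $j=J$ and a single index $\alpha$, for which $a_{L,\alpha}$ is the output channel.

Thus $\hat f$ is determined by the coefficients $\gamma$ and the $M4^J$ selected input channels. Neither the distributions $p_l$ nor the identities of the hidden channels are needed.

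There are $M4^{J-i}$ indices $\alpha$ of level $i$. Each uses at most $K\sum_{i'\le i}T_{i'i}\le\frac43KM4^i$ coefficients, since $u^{i-1}$ uses a subset of those in $u^i$. So every layer, including the last, has at most

$$
P=2K(J+1)M^24^J
$$

coefficients.

**Step 5: counting.** Draws in different layers are independent. For $l\ge2$, each coefficient therefore satisfies

$$
\mathbb E\gamma^2=\|\widetilde W_{l,k}\|_F^2\le s.
$$

For $l=1$, (4) gives

$$
\mathbb E\gamma^2=\sum_{a,a'}\frac{\widetilde W_{1,k}(a,a')^2}{p_0(a')}\le2c_0s.
$$

Let $Z$ be the sum of all squared coefficients, with those of layer 1 divided by $2c_0$. Then $\mathbb EZ\le sLP$. By (9) and Markov's inequality, some outcome of the draws satisfies both

$$
Z\le3sLP\qquad\text{and}\qquad|\hat f(X)-f_W(X)|\le\sqrt3\,e\,2^{-J}r\le5\cdot2^{-J}r.
$$

Put $\Gamma=\sqrt{3sLP}$. Let $\mathcal C_J$ consist of the output vectors of all descriptions in Step 4 whose coefficients lie in $\delta\mathbb Z$ and are bounded by $\Gamma\sqrt{2c_0}$ in layer 1 and by $\Gamma$ elsewhere. This set does not depend on $W$, and

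$$
\log|\mathcal C_J|\le LP\log(3\Gamma/\delta)+P\log\sqrt{2c_0}+M4^J\log c_0 .
$$

Here $J+1\le C\Lambda$, $\log(3\Gamma/\delta)\le C\Lambda$ and $\log(2c_0)\le L\Lambda$. So

$$
\log|\mathcal C_J|\le CLP\Lambda\le Cs^2K^3L^3\Lambda^44^J. \qquad ∎
$$

*Proof of Theorem 3.* Take $\rho=1$ and $J^*=\lceil\log_4m\rceil$. For $f\in\mathcal H_{s,1}$, let $g_J$ be a point of $\mathcal C_J$ nearest to $f(X)$, and put $g_{-1}=0$. Then

$$
f(X)=\big(f(X)-g_{J^*}\big)+\sum_{J=0}^{J^*}(g_J-g_{J-1}).
$$

The first term contributes at most $\sqrt m\cdot5\cdot2^{-J^*}r\le5r$ to $|\langle\epsilon,f(X)\rangle|$.

The $J$-th increment has norm at most $15\cdot2^{-J}r$; for $J=0$ this uses $|f(X)|\le r$. It takes at most $|\mathcal C_J||\mathcal C_{J-1}|$ values, where $\mathcal C_{-1}=\{0\}$. For $Q$ vectors $g$ of norm at most $a$, Massart's lemma gives $\mathbb E\max|\langle\epsilon,g\rangle|\le a\sqrt{2\log(2Q)}$.

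By Lemma 2, each increment therefore contributes at most $Cs(KL)^{3/2}\Lambda^2r$. There are at most $C\Lambda$ increments. ∎

**The size of the second gain.** Suppose the taps of the $L-2$ inner layers are multiples of $q\times q$ orthogonal matrices. Then $\rho_q\le q^{-(L-2)/2}\rho_1$. Choosing $s=q$ in Theorem 3 gains this factor on every sample, at the cost of one factor $q$ and logarithms.

### 4.4 Test error and dense networks

**Corollary 1.** Let $(x_n,y_n)_{n\le m}$ be i.i.d., with $y_n\in\{\pm1\}$. With probability at least $1-\delta$, the following holds for every integer $s\ge1$ and every network with $y_nf_W(x_n)\ge1$ for all $n$. With $t=\lceil\rho_s(W)\rceil$,

$$
\Pr[yf_W(x)\le0]\le Cs(KL)^{3/2}\Lambda^3\,\frac{t\,r(X)}m+3\sqrt{\frac{\log(8s^2t^2/\delta)}{2m}} .
$$

*Proof.* Fix integers $s,t\ge1$. Apply [18, Theorem 3.3] and the contraction lemma to the ramp loss. With probability at least $1-\delta'$, every $f\in\mathcal H_{s,t}$ with zero empirical ramp loss has error at most

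$$
2\mathcal R_X(\mathcal H_{s,t})+3\sqrt{\log(2/\delta')/(2m)}.
$$

Take $\delta'=\delta/(4s^2t^2)$, sum over $s$ and $t$, and use Theorem 3. ∎

**Corollary 2.** Consider dense ReLU networks of depth $L$ and arbitrary widths, with $\|W_l\|_{\rm op}\le1$ and $\|W_l\|_F^2\le s$. On inputs of norm at most one,

$$
\mathcal R_X\le \frac{CsL^{3/2}\log^3(2sLm)}{\sqrt m}.
$$

*Proof.* Use one position per layer. Then $K=1$ and $r(X)=\|X\|_F\le\sqrt m$. ∎

The resulting sample complexity is $\tilde O(s^2L^3/\varepsilon^2)$. Up to logarithms, it improves the bound $\tilde O(s^2L/\varepsilon^4)$ of [11] when $\varepsilon<1/L$. The result of [11] also covers general Lipschitz activations, which we do not treat.

## 5 Overlapping patches

Among samples with $|x_n|\le1$, the largest value of $r(X)$ is $\sqrt m\,\max_\theta|w_\theta|$, where the maximum is over nonnegative unit filters. Cauchy–Schwarz gives the upper bound. Equality holds when one image, with pixel norms proportional to a maximizing $w_\theta$, is repeated. By Theorems 1 and 3, $\max_\theta|w_\theta|$ is thus the worst-case cost of overlap, up to the prefactors in those theorems.

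Conjecture 1 of [1] proposes a factor $\sqrt{K/(K-O)}$ for a layer whose consecutive patches share $O$ positions. This holds with our prefactors once the ratio is rounded up.

**Corollary 3.** Consider one-dimensional convolutions with patch sizes $K_l$ and overlaps $0\le O_l<K_l$. Then

$$
r(X)\le\|X\|_F\prod_l\Big\lceil\frac{K_l}{K_l-O_l}\Big\rceil^{1/2}.
$$

If $K_l=3$ and $O_l=1$ for all $l$, some sample of unit-norm inputs satisfies

$$
\mathcal R_X(\mathcal H_{1,\rho})\ge\frac{\rho\,(1.52)^{L/2}}{2\sqrt m}.
$$

Hence the unrounded ratio $3/2$ cannot be combined with a prefactor subexponential in $L$.

*Proof.* Each position of layer $l-1$ lies in at most $\lceil K_l/(K_l-O_l)\rceil$ patches. The product of these numbers bounds every $N_v$, and Lemma 1(c) gives the first claim.

For the second, position $j$ reads positions $2j,2j+1,2j+2$ of the layer below. The path counts in consecutive layers therefore obey

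$$
N'_{2j}=N_{j-1}+N_j,\qquad N'_{2j+1}=N_j.
$$

This is Stern's triangle [19]. The sums $\alpha=\sum N_j^2$ and $\beta=\sum N_jN_{j+1}$ start at $(1,0)$ and satisfy

$$
\alpha'=3\alpha+2\beta,\qquad \beta'=2\alpha+2\beta.
$$

The matrix of this recursion is symmetric and positive definite. Its top eigenvalue is $\lambda=(5+\sqrt{17})/2$, and the first coordinate of its top unit eigenvector has square larger than $1/2$. So $\alpha\ge\lambda^L/2$ at the input layer.

Uniform unit filters give $w_\theta(v)=3^{-L/2}N_v$, and hence $|w_\theta|^2\ge(1.52)^L/2$. On the input $w_\theta/|w_\theta|$, the network with these filters outputs $|w_\theta|$. Repeat this input $m$ times, scale the network by $\rho$, and apply Khintchine's inequality. ∎

## 6 Summary

**Generalization and bounds.** For ReLU networks with shared filters, no biases and no pooling, the Rademacher complexity on every sample is $\rho\,r(X)/m$, up to logarithms and factors polynomial in depth, patch dimension and stable rank. Compared with (1) and (2), this can remove two losses exponential in the depth: one in the norm of the sample and one in the product of the filter norms.

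**Remarks.**

- For binary trees, the factor $\sqrt{L\log L}$ is optimal. We do not claim that the powers of $s$, $K$, $L$ or $\Lambda$ in Theorem 3 are optimal.
- When $s=1$ and $r(X)$ is comparable to the last factor of (2), the bound (2) has the smaller prefactor. Theorem 1 limits any such advantage to the polynomial and logarithmic factors above.
- Computing $r(X)$ is a nonconvex maximization. Lemma 1(c) gives upper bounds that are easy to evaluate.

**Conclusion.** Locality allows filter norms to replace the norms of whole layers. Sharing further restricts how a network can distribute its sensitivity over an image, and $r(X)$ measures that restriction.
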